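# Testing shape constraints in inverse problems: when is the direct approach enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $Y=Tf+\sigma\xi$, where $T$ smooths by $t>0$ derivatives and $f$ belongs to a Sobolev ellipsoid of order $s$ on $[0,1]$. For the hypothesis $f=0$, Laurent, Loubes and Marteau showed that a test which is minimax when separation is measured on $Tf$ remains minimax when it is measured on $f$. We study how far this principle extends to composite hypotheses. For the constraint $f^{(r)}\ge0$, which covers positivity, monotonicity and convexity, we find both minimax rates up to logarithmic factors. The principle holds, up to such factors, if and only if $s\le (r-t)/2$ or $s\ge r$. In between, the likelihood ratio test on the projected observations misses the rate for $f$ by a power of $\sigma$, whatever its cut-off and critical value. We also find all possible pairs of rate exponents for convex hypotheses that leave room in the ellipsoid.

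## 1 Introduction

Consider the model
$$Y=Tf+\sigma\xi, \tag{1}$$
where $T$ is a known injective compact operator and $\xi$ is a Gaussian white noise. The hypotheses $f\in\mathcal C$ and $Tf\in T\mathcal C$ are the same, but they suggest different distances to the alternative. The *inverse problem* uses the distance from $f$ to $\mathcal C$. The *direct problem* uses the distance from $Tf$ to $T\mathcal C$.

For $\mathcal C=\{0\}$ and the usual ellipsoids, Laurent, Loubes and Marteau [9] proved that every minimax test for the direct problem is minimax for the inverse problem. They observed that the same holds for $\mathcal C=\{f_0\}$, and recommended testing in the space of the observations. Marteau and Mathé [11] explained the result by interpolation. The comparison was continued for maxisets in [1] and for noisy operators in [14]. These papers concern simple hypotheses. For lack-of-fit problems, direct and inverse tests are compared numerically in [2].

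Many questions about an indirectly observed signal are qualitative: is it monotone, or convex? For direct observations and Hölder classes, Juditsky and Nemirovski [8] showed that testing such a constraint is as hard as estimating the signal, up to logarithms. Convex hypotheses in $\mathbb R^d$ are treated in [3], and likelihood ratio tests for cones in [16]. With indirect data, [15] gives multiscale statements on local shape in deconvolution, and [4] gives tests of shape restrictions in instrumental regression. To our knowledge, the validity of the principle of [9] for shape constraints has not been determined.

We settle this question, up to logarithms, for mildly ill-posed problems and Sobolev ellipsoids. When $t\ge1$, for instance, the principle fails for monotonicity for every $0<s<1$. The failure affects the most natural direct procedure, which fits the constrained model and examines the size of the residual. The inverse rate also has a regime in which it is neither the detection rate nor the usual estimation rate.

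Section 2 sets up the two problems. Section 3 treats shape constraints, and Section 4 treats general hypotheses. Section 5 discusses the scope of the results. All proofs are in Section 6.

## 2 Composite hypotheses: two frameworks

Fix $s,t,R>0$ and an integer $r\ge0$, and put
$$u=s+t,\qquad L=\log(1/\sigma).$$
The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $\sigma$. All statements are for $\sigma$ small enough.

Fix an integer $N>\max(r,s,t)$. Let $(\phi_k)_{k\ge1}$ be a sufficiently regular orthonormal wavelet basis of $L^2(0,1)$, as constructed in [5], numbered by increasing resolution. After a finite initial block, the indices fall into *levels* $I_n=\{n+1,\dots,2n\}$, where $n$ is a power of two. Write
$$\theta_k=\langle f,\phi_k\rangle,\qquad \|f\|_a^2=\sum_k k^{2a}\theta_k^2 .$$
We use the following standard properties.

* For $k\in I_n$, the function $\phi_k$ is orthogonal to polynomials of degree at most $N$. It vanishes outside $\Delta_k=\{x\in[0,1]:|x-(k-n)/n|\le C/n\}$.
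* For $0\le a\le N$, the norm $\|\cdot\|_a$ is equivalent to that of $H^a(0,1)$.

The operator maps $L^2(0,1)$ to a Hilbert space and is mildly ill-posed:
$$c_T\|f\|_{-t}\le\|Tf\|\le C_T\|f\|_{-t}. \tag{2}$$
This includes operators with singular basis $(\phi_k)$ and singular values $b_k\asymp k^{-t}$, as in [9]. It also includes convolution on $\mathbb R$ with a kernel whose Fourier transform has modulus of order $(1+|\omega|)^{-t}$.

The signal belongs to $\mathcal E=\{f:\|f\|_s\le R\}$. The null hypothesis is a nonempty closed set $\mathcal C\subset\mathcal E$. Set
$$d^{IP}(f)=\inf_{g\in\mathcal C}\|f-g\|,\qquad d^{DP}(f)=\inf_{g\in\mathcal C}\|Tf-Tg\|.$$
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A possibly randomized test $\Phi$ has level $\alpha$ if $P_f(\Phi=1)\le\alpha$ for all $f\in\mathcal C$. Its inverse radius is
$$\rho^{IP}(\Phi)=\inf\{\rho>0:\ P_f(\Phi=0)\le\beta\text{ for all }f\in\mathcal E\text{ with }d^{IP}(f)\ge\rho\}.$$
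Let $\rho^{IP}$ be the infimum over level-$\alpha$ tests. A family $(\Phi_\sigma)$ of level-$\alpha$ tests is *minimax for the inverse problem* if $\rho^{IP}(\Phi_\sigma)\lesssim\rho^{IP}$. The direct notions are defined with $d^{DP}$.

Hölder's inequality gives $\|g\|\le\|g\|_{-t}^{s/u}\|g\|_s^{t/u}$. Hence $d^{DP}\lesssim d^{IP}\lesssim(d^{DP})^{s/u}$ on $\mathcal E$, and every test satisfies
$$\rho^{DP}(\Phi)\lesssim\rho^{IP}(\Phi)\lesssim\rho^{DP}(\Phi)^{s/u}. \tag{3}$$
This is the argument of [9, 11]. The question is whether the right-hand side still has the optimal order when $\mathcal C$ is composite.

## 3 Test strategies under shape constraints

In this section the null hypothesis is
$$\mathcal C_r=\{f\in\mathcal E:\ f^{(r)}\ge0\text{ as a distribution on }(0,1)\}.$$
The values $r=0,1,2$ give positivity, monotonicity and convexity. Put $w=\max\{1/4,\ s-r+1/2\}$ and define $p,q$ by Table 1.

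| Smoothness | Direct exponent $p$ | Inverse exponent $q$ |
|---|---|---|
| $s\le\frac{r-t}2$ | $\dfrac{u}{u+1/4}$ | $\dfrac{s}{u+1/4}$ |
| $\frac{r-t}2<s<r$ | $\dfrac{r+t}{r+t+1/2}$ | $\min\Big\{\dfrac{r}{r+t+1/2},\ \dfrac{s}{u+w}\Big\}$ |
| $s\ge r$ | $\dfrac{u}{u+1/2}$ | $\dfrac{s}{u+1/2}$ |

Table 1: *Rate exponents for the hypothesis $\mathcal C_r$.*

**Theorem 3.1** *Under (2), for the hypothesis $\mathcal C_r$,*
$$L^{-2}\sigma^{p}\lesssim\rho^{DP}\lesssim L\sigma^{p},\qquad L^{-2}\sigma^{q}\lesssim\rho^{IP}\lesssim L\sigma^{q}.$$

The first row contains the signal detection exponents [7, 9]. The last row is the indirect counterpart of [8]. In the middle row, when $s>r-1/4$ and $t>r-1/2$, the inverse exponent is
$$q=\frac{s}{2s+t+1/2-r}.$$
The corresponding lower bound uses signals whose $r$-th derivative is concentrated on many short, widely spaced intervals.

**Theorem 3.2** *Assume (2) and consider the hypothesis $\mathcal C_r$.*

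* *If $s<(r-t)/2$, every family that is minimax for the direct problem is minimax for the inverse problem.*
* *If $s=(r-t)/2$ or $s\ge r$, every such family satisfies $\rho^{IP}(\Phi_\sigma)\lesssim L^3\rho^{IP}$.*
* *If $(r-t)/2<s<r$, then $q>sp/u$. There is a family, minimax for the direct problem, such that along a sequence $\sigma\to0$,*
$$\rho^{IP}(\Phi_\sigma)/\rho^{IP}\gtrsim L^{-3}\sigma^{-(q-sp/u)}.$$

The last family is constructed for the purpose, but the usual direct test loses the same power of $\sigma$. Let $P_D$ be the orthogonal projection onto the span of $T\phi_1,\dots,T\phi_D$. A *discrepancy test* rejects when
$$S_D=\min_{g\in\mathcal C_r}\|P_D(Y-Tg)\|^2$$
exceeds a deterministic critical value. It is the likelihood ratio test based on $P_DY$, with unrestricted alternative. For the hypothesis $f=0$ and a diagonal operator, this construction gives the direct test $\sum_{j\le D}Y_j^2$ of [9].

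**Theorem 3.3** *Assume (2) and $(r-t)/2<s<r$. Some level-$\alpha$ discrepancy test satisfies $\rho^{DP}(\Phi)\lesssim L^{1/2}\sigma^p$. However, every level-$\alpha$ discrepancy test satisfies*
$$\rho^{IP}(\Phi)\gtrsim\sigma^{sp/u},$$
*with a constant independent of $D$ and of the critical value.*

For monotonicity with $t=1$ and $s=3/4$, for example, the optimal exponent is $3/8$. No discrepancy test does better than $12/35$.

The proof rests on the fact that the number of degrees of freedom of a constrained fit depends on the signal, as in [12]. Near a signal with $f^{(r)}>0$, the fit absorbs much more noise than it does at $f=0$. The critical value must protect $f=0$, and the difference can hide an oscillating perturbation. This perturbation is small after applying $T$, but its own norm is far above $\rho^{IP}$.

## 4 Rates for general hypotheses

We now ask how large the loss can be for other hypotheses. A condition is needed to exclude cases such as $\mathcal C=\mathcal E$.

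**Definition 4.1** *The set $\mathcal C$ leaves room in $\mathcal E$ if there are $f_0\in\mathcal C$ and $c>0$ with the following property. For each large level $n$, there is $\delta_n>0$ such that all the functions*
$$f=f_0+\delta_n\sum_{k\in I_n}\pm\phi_k \tag{4}$$
*belong to $\mathcal E$ and satisfy $d^{IP}(f)\ge cn^{-s}$.*

Every $\mathcal C\subset\frac14\mathcal E$ leaves room. Indeed, choose $\delta_n$ so that $\|f-f_0\|_s=3R/4$. For $g\in\mathcal C$, the level-$n$ part of $f-g$ then has $\|\cdot\|_s$-norm at least $R/4$. We show in Section 6.1 that $\mathcal C_r$ leaves room when $s<r$.

**Theorem 4.2** *Assume (2) and let $\mathcal C$ leave room in $\mathcal E$.*

*(i) We have*
$$\sigma^{\frac u{u+1/4}}\lesssim\rho^{DP}\lesssim\sigma^{\frac u{u+1/2}},\qquad \max\{\rho^{DP},\sigma^{\frac s{u+1/4}}\}\lesssim\rho^{IP}\lesssim(\rho^{DP})^{s/u}.$$

*(ii) Suppose that some estimator satisfies $\sup_{f\in\mathcal C}E_f\|T\tilde f-Tf\|^2\lesssim\sigma^{2u/(u+1/4)}$. Then every family that is minimax for the direct problem is minimax for the inverse problem.*

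*(iii) There is a family, minimax for the direct problem, such that $\rho^{IP}(\Phi_\sigma)\asymp(\rho^{DP})^{s/u}$ along a sequence $\sigma\to0$.*

Part (ii) covers, in particular, hypotheses in $\frac14\mathcal E$ that lie in a finite-dimensional space. The next result shows that convexity imposes no restriction on the exponents beyond those in (i).

**Theorem 4.3** *Assume (2), and let $(p,q)$ be any pair such that*
$$\frac u{u+1/2}\le p\le\frac u{u+1/4},\qquad \frac{sp}u\le q\le\min\Big\{p,\frac s{u+1/4}\Big\}.$$
*There is a closed convex set $\mathcal C$, independent of $\sigma$ and leaving room in $\mathcal E$, for which*
$$L^{-2}\sigma^p\lesssim\rho^{DP}\lesssim\sigma^p,\qquad L^{-2}\sigma^q\lesssim\rho^{IP}\lesssim\sigma^q.$$

When $t\ge1/4$, one may take $p=u/(u+1/2)$ and $q=s/(u+1/4)$. The inverse problem is then as easy as testing $f=0$. Yet, along a sequence of noise levels, some minimax direct test has inverse radius $\sigma^{s/(u+1/2)}$ up to logarithms. This is the rate for estimating the whole signal.

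## 5 Concluding remarks

The recommendation of [9] remains valid for hypotheses that leave room and on which $Tf$ can be estimated at the detection rate. For shape constraints with $s<r$, it fails as soon as this estimation rate becomes polynomially slower. A test that attains the inverse rate up to logarithms is still easy to describe: fit the null model, then measure the residual after inverting the operator (Lemma 6.1 with $a=0$).

We have not determined the exact logarithmic factors. In particular, for $s\ge r$ and for $s=(r-t)/2$, we prove the principle only up to such factors. All our tests use the values of $s,t,R$, and severely ill-posed operators are not covered.

## 6 Proofs

### 6.1 Technical tools

From an observation of a vector $m$ in white noise of level $\tau$, one can simulate an observation of $Um$ in white noise of any level at least $\tau\|U\|$. It suffices to apply the linear map $U$ and add independent Gaussian noise. Consider
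$$Z_k=k^{-t}\theta_k+\tau\epsilon_k,\qquad \epsilon_k\text{ i.i.d. }N(0,1). \tag{5}$$
By (2), $Y$ can be simulated from $Z$ when $\tau=\sigma/C_T$, and $Z$ from $Y$ when $\tau=\sigma/c_T$. Likewise, $Y$ yields $K$ independent copies of (1) with noise level $\sigma\sqrt K$.

Write $d_a(f)=\inf_{g\in\mathcal C}\|f-g\|_a$. Then $d_0=d^{IP}$ and $d_{-t}\asymp d^{DP}$. Put $D_*=\lceil\sigma^{-1/(u+1/4)}\rceil$. The first lemma is the usual sample splitting argument; compare [13].

**Lemma 6.1** *Let $a\in\{0,-t\}$. Suppose that, at noise level $\sqrt2\sigma$, an estimator satisfies $\sup_{\mathcal C}E_f\|\tilde f-f\|_a^2\le e_a^2$. For any prescribed error probabilities, some test separates $\mathcal C$ from*
$$\{f\in\mathcal E:\ d_a(f)\ge C(e_a+D_*^{a-s})\}.$$

PROOF. Split $Y$ into two copies. Compute $\tilde f$ from the first, and let $\hat f$ be a nearest point of the compact set $\mathcal C$ for $\|\cdot\|_a$. Under the null, $E\|\hat f-f\|_a^2\le4e_a^2$. For every $f$, $\|\hat f-f\|_a\ge d_a(f)$.

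From the second copy obtain (5) with $\tau\asymp\sigma$, and set
$$\hat Q=\sum_{k\le D_*}k^{2(a+t)}\big[(Z_k-k^{-t}\hat\theta_k)^2-\tau^2\big].$$
Let $\eta=D_*^{a-s}$. Given $\hat f$, this statistic has mean $Q=\sum_{k\le D_*}k^{2a}(\theta_k-\hat\theta_k)^2$ and variance at most
$$4\tau^2D_*^{2(a+t)}Q+2\tau^4D_*^{4(a+t)+1}\lesssim\eta^2Q+\eta^4 .$$
We have $(\hat Q_+^{1/2}-Q^{1/2})^2\le\min\{|\hat Q-Q|,(\hat Q-Q)^2/Q\}$. Distinguishing $Q\le\eta^2$ from $Q>\eta^2$ shows that its expectation is $O(\eta^2)$. Also $0\le\|f-\hat f\|_a-Q^{1/2}\le2R\eta$.

Thus $\hat Q_+^{1/2}$ estimates $\|f-\hat f\|_a$ with root mean square error $O(\eta)$, uniformly on $\mathcal E$. Reject when it exceeds a large multiple of $e_a+\eta$, and apply Markov's inequality. ∎

The estimator that keeps $k^tZ_k$ for $k\le M$ has $e_{-t}^2\lesssim\sigma^2M+M^{-2u}$. Optimizing $M$ and using (3), we get, for every $\mathcal C$,
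$$\rho^{DP}\lesssim\sigma^{u/(u+1/2)},\qquad\rho^{IP}\lesssim\sigma^{s/(u+1/2)}. \tag{6}$$

The next lemma is a version of the moment matching method of [10, 8, 3]. Put $\varepsilon=\lceil L\rceil^{-2}$, and let $|x|$ be the Euclidean norm.

**Lemma 6.2** *Let $f_x=B+\sum_{i=1}^{\kappa}x_ih_i$, where $\kappa\to\infty$ and $\log\kappa\lesssim L$. Assume that*

* *$f_x\in\mathcal E$ for $x\in[0,2]^\kappa$, and $f_x\in\mathcal C$ for $x\in[0,1]^\kappa$;*
* *$\|T\sum x_ih_i\|\le\sigma|x|$ for all $x\in\mathbb R^\kappa$.*

*Then every level-$\alpha$ test has $P_{f_x}(\Phi=0)>\beta$ for some $x\in[0,2]^\kappa$ with at least $\kappa/5$ coordinates equal to $1+\varepsilon$.*

PROOF. Let $\ell=\lceil L\rceil$, and let $y_0,\dots,y_\ell$ be the extremal points in $[0,1]$ of the Chebyshev polynomial $\mathsf T_\ell(2y-1)$. Lagrange's formula gives $P(1+\varepsilon)=\sum v_iP(y_i)$ for all polynomials of degree at most $\ell$. The $v_i$ sum to one and alternate in sign, so
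$$\sum|v_i|=\mathsf T_\ell(1+2\varepsilon)\le\cosh2<4 .$$
Hence $V=\sum v_i^+\le5/2$. The probability measures
$$\pi_0=V^{-1}\sum v_i^+\delta_{y_i},\qquad \pi_1=V^{-1}\Big(\delta_{1+\varepsilon}+\sum v_i^-\delta_{y_i}\Big)$$
have the same moments up to order $\ell$, and $\pi_1(\{1+\varepsilon\})\ge2/5$.

Let $\varphi$ be the standard normal density. The Cauchy–Schwarz inequality and the Hermite expansion give
$$\|\varphi*(\pi_1-\pi_0)\|_{L^1}^2\le\sum_{j>\ell}\frac{\big(\int y^j\,d(\pi_1-\pi_0)\big)^2}{j!}\le\sum_{j>\ell}\frac{4^j}{j!}.$$
This is smaller than any power of $\sigma$. Since $Y$ can be simulated from $N(x,I_\kappa)$, the mixtures of $P_{f_x}$ under $\pi_0^{\otimes\kappa}$ and $\pi_1^{\otimes\kappa}$ are at total variation distance $o(1)$. The acceptance probability under the second mixture is therefore at least $1-\alpha-o(1)$. Under $\pi_1^{\otimes\kappa}$, at least $\kappa/5$ coordinates equal $1+\varepsilon$ with probability tending to one. ∎

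**Lemma 6.3** *Fix $\chi\in C_c^\infty(\mathbb R)$ and an integer $0\le\ell\le N$. Let $n\ge1$, and suppose that the functions $\chi(n(\cdot-z_i))$ have disjoint supports in $(0,1)$. Then*
$$\Big\|\sum_ix_i\chi^{(\ell)}(n(\cdot-z_i))\Big\|_a\lesssim n^{a-1/2}|x|,\qquad-\ell\le a\le N.$$

PROOF. For $a=N$, compute the Sobolev norm. For $a=-\ell$, integrate by parts $\ell$ times against a function of $H^\ell(0,1)$. The other cases follow because $a\mapsto\log\|f\|_a$ is convex. ∎

**The size of $\mathcal C_r$.** In the rest of this subsection, $s<r$. For $g\in\mathcal C_r$, let $\mu_g$ be the nonnegative measure $g^{(r)}$ on $(0,1)$, and write $g_k=\langle g,\phi_k\rangle$. On $\Delta_k$, the function $g$ differs from a polynomial of degree $r-1$ by at most $|\Delta_k|^{r-1}\mu_g(\Delta_k)$. Hence
$$|g_k|\lesssim n^{1/2-r}\mu_g(\Delta_k),\qquad k\in I_n. \tag{7}$$

Take $\chi\ge0$ in $C_c^\infty(1/2,3)$, equal to one on $[1,2]$. For $y\le1/4$, Lemma 6.3 gives
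$$\mu_g([y,2y])\le R\,y^{-r}\|\chi^{(r)}(\cdot/y)\|_{-s}\lesssim y^{s-r+1/2}.$$
The same holds near the other endpoint. If $s>r-1/2$, put $\gamma_0=0$. Otherwise fix $\gamma_0$ with
$$r-s-1/2<\gamma_0<\min\{r-s,\ r+t-1/2\}.$$
Summing over dyadic intervals yields
$$\mu_g([y,1-y])\lesssim y^{-\gamma_0},\qquad g\in\mathcal C_r,\quad 0<y\le1/2. \tag{8}$$

Let $I_n^\circ=\{k\in I_n:\Delta_k\subset[1/4,3/4]\}$. For large $n$, this set has at least $n/4$ elements. By (7) and (8), $\sum_{I_n^\circ}|g_k|\lesssim n^{1/2-r}$ on $\mathcal C_r$. Suppose that at least $n/8$ coefficients of $f$ in $I_n^\circ$ have modulus at least $cn^{-s-1/2}$, with $c>0$ fixed. Then, for large $n$,
$$d^{IP}(f)\ge n^{-1/2}\big(cn^{1/2-s}/8-Cn^{1/2-r}\big)\gtrsim n^{-s}. \tag{9}$$
In particular, $\mathcal C_r$ leaves room in $\mathcal E$, with $f_0=0$.

**Lemma 6.4** *Fix $0\le\gamma<r+t-1/2$, and let $\sigma\le H\lesssim1$. Let $\mathcal G$ be the set of $g\in\mathcal C_r$ such that $\mu_g([y,1-y])\le Hy^{-\gamma}$ for $0<y\le1/2$. Put*
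$$m=(H/\sigma)^{\frac1{r+t+1/2}},\qquad\lambda=\frac{r+t+1/2}{1+\gamma}>1,\qquad\kappa(n)=n(m/n)^\lambda .$$

*(i) Each level $n\ge m$ has a subset $J_n$ such that*
$$|J_n|\lesssim1+\kappa(n),\qquad\sup_{g\in\mathcal G}\sum_{k\in I_n\setminus J_n}|g_k|\lesssim\sigma n^t\kappa(n).$$

*(ii) Uniformly over orthogonal projections $P$ of finite rank,*
$$E\sup_{g\in\mathcal G-\mathcal G}\big[2\sigma\langle\xi,PTg\rangle-\|PTg\|^2\big]\lesssim\sigma^2mL .$$

PROOF. (i) Put $y=(m/n)^\lambda$. Let $J_n$ consist of the $k\in I_n$ with $\Delta_k\not\subset[y,1-y]$, and take $J_n=I_n$ if $y>1/2$. Then $|J_n|\lesssim1+ny$. By (7), the sum of the remaining $|g_k|$ is at most a constant times
$$n^{1/2-r}Hy^{-\gamma}=\sigma n^{t+1}y .$$

(ii) Let $J$ contain the initial block, all levels $n<m$, and the sets $J_n$ for $m\le n\le\sigma^{-1/u}$. Since $\lambda>1$, we have $|J|\lesssim m+L$. Let $\Pi$ project onto the span of $PT\phi_k$, $k\in J$, and set
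$$W=\sup_k\frac{k^t|\langle\xi,(I-\Pi)PT\phi_k\rangle|}{\sqrt{\log(2k)}} .$$
By (2) and a Gaussian union bound, $EW\lesssim1$. Splitting $PTg$ with $\Pi$ and $I-\Pi$ gives
$$2\sigma\langle\xi,PTg\rangle-\|PTg\|^2\le\sigma^2\|\Pi\xi\|^2+2\sigma W\sum_{k\notin J}k^{-t}\sqrt{\log(2k)}\,|g_k| .$$
In the last sum, $I_n\setminus J_n$ contributes $O(\sigma\kappa(n)\sqrt{\log 2n})$ by (i). For $n>\sigma^{-1/u}$, the bound $|g_k|\le2Rn^{-s}$ shows that $J_n$ contributes $O\big((n^{-u}+\sigma\kappa(n))\sqrt{\log 2n}\big)$. Summing over levels gives $O(\sigma m\sqrt L)$. Finally, $E\|\Pi\xi\|^2\le|J|$. ∎

### 6.2 Proof of Theorem 4.2

(i) In (4) we have $\delta_n\lesssim n^{-s-1/2}$, since $f-f_0\in2\mathcal E$. Choose the signs independently and uniformly. In model (5) with $\tau=\sigma/C_T$, the likelihood ratio of this mixture with respect to $f_0$ has second moment
$$\prod_{k\in I_n}\cosh(k^{-2t}\delta_n^2/\tau^2)\le\exp(C\sigma^{-4}n^{-4u-1}).$$
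Take $n\asymp D_*$ with $n/D_*$ large enough. The total variation distance is then less than $1-\alpha-\beta$, so $\rho^{IP}\gtrsim D_*^{-s}$. All the other inequalities follow from (3) and (6).

(ii) Lemma 6.1 gives $\rho^{DP}\lesssim D_*^{-u}$. By (3) and (i), a minimax direct family satisfies $\rho^{IP}(\Phi_\sigma)\lesssim D_*^{-s}\lesssim\rho^{IP}$.

(iii) Write $\rho(\sigma)$ for the direct minimax radius. Apply a nearly optimal test to $K^2$ independent copies with noise level $K\sigma$. Reject when the proportion of rejections exceeds $(\alpha+1-\beta)/2$. For a large fixed integer $K\ge2$, this gives a level-$\alpha$ test $\Phi_1$ whose second kind error is at most $\beta/2$ when $d^{DP}(f)\ge2\rho(K\sigma)$.

There are arbitrarily small $\sigma$ with $\rho(K\sigma)\le K^2\rho(\sigma)$. Otherwise iteration would contradict $\rho(\sigma)\gtrsim\sigma$. Fix such a $\sigma$. Choose a level with $n^{-u}\asymp\rho(\sigma)$, and let $f^*$ be one of the functions (4). Then
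$$d^{DP}(f^*)\lesssim\rho(\sigma),\qquad d^{IP}(f^*)\gtrsim\rho(\sigma)^{s/u}.$$
Lemma 6.1, applied to $\{f^*\}$, gives a test $\Phi_2$ with $P_{f^*}(\Phi_2=1)\le\alpha$. Its second kind error is at most $\beta/2$ when $\|T(f-f^*)\|\ge CD_*^{-u}$.

The test $\Phi=\Phi_1\Phi_2$ has level $\alpha$ on $\mathcal C$. Since $\|T(f-f^*)\|\ge d^{DP}(f)-d^{DP}(f^*)$ and $D_*^{-u}\lesssim\rho(\sigma)$, its direct radius is $O(\rho(\sigma))$. On the other hand, $P_{f^*}(\Phi=0)\ge1-\alpha>\beta$, so $\rho^{IP}(\Phi)\ge d^{IP}(f^*)$. The matching upper bound is (3). For the remaining values of $\sigma$, use any test with direct radius at most $2\rho(\sigma)$. ∎

### 6.3 Proof of Theorem 4.3

Write $p=u/(u+\omega)$ and $q=s/(u+\omega')$. The assumptions say that $1/4\le\omega'\le\omega\le1/2$ and $q\le p$.

In each level choose disjoint sets $A_n,A_n'$ of sizes $\lfloor n^{2\omega}/4\rfloor$ and $\lfloor n^{2\omega'}/4\rfloor$. Let $A,A'$ be their respective unions, and let $O$ be the complement of $\{1\}\cup A\cup A'$. Define
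$$F(f)=\Big(\sum_{k\in A}k^{-2t}(\theta_k)_-^2\Big)^{1/2},$$
$$\mathcal C=\{f\in\mathcal E:\ \theta_1\ge F(f),\quad\theta_k\ge0\text{ on }A',\quad\theta_k=0\text{ on }O\}.$$
This is the intersection of $\mathcal E$ with a closed convex cone. It leaves room, because it contains $0$ and $O$ contains at least half of each level.

**Upper bounds.** For $a\in\{0,-t\}$, put
$$\Psi_a(f)=\|\theta_O\|_a+\|(\theta_{A'})_-\|_a+(F(f)-\theta_1)_+ .$$
This functional vanishes on $\mathcal C$, and $d_a\le2\Psi_a$ on $\mathcal E$. To see the latter, delete the coefficients in $O$ and the negative coefficients in $A'$. Add $z=(F(f)-\theta_1)_+$ to $\theta_1$, and multiply the result by $R/(R+z)$. The new function is in $\mathcal C$, and each of the last two operations moves it by at most $z$.

We estimate the three terms of $\Psi_a$, uniformly on $\mathcal E$. The statistic of Lemma 6.1, restricted to $O$ and with $\hat f=0$, estimates the first with root mean square error $O(D_*^{a-s})$. For each of the other two, substitute $k^tZ_k$ for $\theta_k$ when $k\le M$, and zero otherwise. The respective errors are at most constant multiples of
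$$\sigma M^{a+t+\omega'}+M^{a-s}\qquad\text{and}\qquad\sigma M^{\omega}+M^{-u}.$$
Optimizing the two values of $M$ separately, we estimate $\Psi_a$ with error $O(\sigma^{(s-a)/(u+\omega')}+\sigma^p)$. This is $O(\sigma^p)$ for $a=-t$ and $O(\sigma^q)$ for $a=0$. Rejecting for large values of the estimate proves the upper bounds.

**Lower bounds.** Choose a level $n\asymp\sigma^{-1/(u+\omega)}$, with a small enough constant, and apply Lemma 6.2 to
$$f_x=\frac{\sigma}{C_T}\sum_{k\in A_n}k^t(1-x_k)\phi_k .$$
Its assumptions hold because $\|f_x\|_s\lesssim\sigma n^{u+\omega}$. The alternative it supplies has $\theta_1=0$ and $F(f_x)\gtrsim\varepsilon\sigma n^\omega$. The functional $F-\theta_1$ is $2$-Lipschitz for $\|\cdot\|_{-t}$ and nonpositive on $\mathcal C$. Hence $\rho^{DP}\gtrsim\varepsilon\sigma^p$.

Repeat the construction on $A_n'$, with $n\asymp\sigma^{-1/(u+\omega')}$. The resulting alternative satisfies
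$$d^{IP}(f_x)\ge\|(\theta_{A'})_-\|\gtrsim\varepsilon\sigma n^{t+\omega'}\asymp\varepsilon\sigma^q. \qquad ∎$$

### 6.4 Proof of Theorem 3.1

When $s<r$, put
$$n_1=\sigma^{-1/(r+t+1/2)},\qquad n_2=\sigma^{-1/(u+w)}.$$
Then $n_1\le n_2\le D_*$. The first two rows of Table 1 can be written together as
$$\sigma^p\asymp n_1^{-r-t}+D_*^{-u},\qquad\sigma^q\asymp n_1^{-r}+n_2^{-s}. \tag{10}$$
Indeed, $n_1^{-r-t}\lesssim D_*^{-u}$ exactly when $r+t\ge2u$. In that case $w=1/4$, and $n_1^{-r}\lesssim D_*^{-s}$ because $r/(r+t)>s/u$.

**Upper bounds.** For $s\ge r$, use (6). Let $s<r$. We recall the oracle inequality of [6]: if $X\sim N(\theta,v^2)$ and $D\ge2$, soft thresholding at $v\sqrt{2\log D}$ has quadratic risk at most
$$(2\log D+1)\big(v^2/D+\min\{\theta^2,v^2\}\big).$$
Apply it to $k^tZ_k$ for $k\le D_*$, with $D=D_*$, and estimate the other coefficients by zero. For $a\in\{0,-t\}$, the risk is at most a constant times
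$$L\sum_{k\le D_*}k^{2a}\min\{\theta_k^2,\sigma^2k^{2t}\}+L\sigma^2D_*^{2(a+t)}+D_*^{2(a-s)}.$$

By (8), Lemma 6.4 applies to all of $\mathcal C_r$, with $\gamma=\gamma_0$, $H\asymp1$ and $m\asymp n_1$. Using $\min\{x^2,v^2\}\le v|x|$ outside $J_n$, we get, for $f\in\mathcal C_r$,
$$\sum_{k\in I_n}\min\{\theta_k^2,\sigma^2k^{2t}\}\lesssim\begin{cases}\sigma^2n^{2t+1},&n\le n_1,\\ \min\{\sigma^2n^{2t}(1+\kappa(n)),\ n^{-2s}\},&n>n_1.\end{cases}$$
There are $O(L)$ levels. The initial block and the terms coming from the $1$ in $1+\kappa(n)$ are negligible, since $L^2\sigma^2D_*^{2(a+t)}\lesssim D_*^{2(a-s)}$.

For $a=-t$, the remaining sum is geometric on both sides of $n_1$. Thus
$$e_{-t}^2\lesssim L\,n_1^{-2(r+t)}+D_*^{-2u}. \tag{11}$$

For $a=0$, we first note that
$$\kappa(n_2)\asymp n_2^{\,1-(r-s+1/2-w)/(1+\gamma_0)}\le n_2^{2w}.$$
When $\gamma_0=0$, the inequality is $w\ge s-r+1/2$. Otherwise it follows from $w=1/4$, $r-s\ge1/2$ and $\gamma_0<r-s$.

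The function $\sigma^2n^{2t}\kappa(n)$ is a power of $n$, so its maximum on $[n_1,n_2]$ is at an endpoint. This maximum is $O(n_1^{-2r}+n_2^{-2s})$. For $n>n_2$, we use the bound $n^{-2s}$. Therefore
$$e_0^2\lesssim L^2(n_1^{-2r}+n_2^{-2s}).$$
Lemma 6.1 and (10) give both upper bounds.

**Lower bounds.** For $s<r$, the set $\mathcal C_r$ leaves room. Theorem 4.2 gives
$$\rho^{DP}\gtrsim D_*^{-u},\qquad\rho^{IP}\gtrsim D_*^{-s}. \tag{12}$$

For the other terms, choose a function $\psi$ that is the $N$-th derivative of an element of $C_c^\infty(0,1)$, with $|\psi^{(r)}|\le1$ and $\psi^{(r)}=-1$ on an interval. To construct it, take a finite difference of odd order at least $N+r$ of a narrow bump with a flat top, using disjoint translates. Normalize its maximum to one. Its minimum is then $-1$, and its $(N+r)$-fold primitive is compactly supported.

Take an integer $n$ and $\kappa$ cells $[z_i,z_i+1/n]$ with disjoint interiors. For a small constant $b>0$, put
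$$A=b\sigma n^{r+t+1/2},\qquad h_i=An^{-r}\psi(n(\cdot-z_i)).$$
By Lemma 6.3, for $b$ small,
$$\Big\|T\sum x_ih_i\Big\|\le\sigma|x|,\qquad\Big\|\sum x_ih_i\Big\|_s\lesssim An^{s-r-1/2}|x|. \tag{13}$$
We shall choose $B$ with $B^{(r)}\ge0$, with $B^{(r)}=A$ on the cells, and with
$$\|B\|_s+An^{s-r-1/2}\sqrt\kappa\lesssim b. \tag{14}$$
For $b$ small, $f_x=B+\sum x_ih_i$ then lies in $\frac12\mathcal E$ when $\max|x_i|\le2$. It lies in $\mathcal C_r$ when $\max|x_i|\le1$.

Lemma 6.2 supplies an undetected $f_x$ with $x_i=1+\varepsilon$ on a set $J$ of at least $\kappa/5$ cells. Let $\chi\ge0$ be smooth, with integral one, and supported where $\psi^{(r)}=-1$. Put
$$v=(-n)^r\sum_{i\in J}\chi^{(r)}(n(\cdot-z_i)).$$
Then $\langle g,v\rangle\ge0$ for $g\in\mathcal C_r$, whereas $\langle f_x,v\rangle=-A\varepsilon|J|/n$. Lemma 6.3 gives $\|v\|_{-a}\lesssim n^{r-a-1/2}|J|^{1/2}$. Hence
$$d_a(f_x)\gtrsim\varepsilon\sigma n^{a+t}\sqrt\kappa,\qquad a\in\{0,-t\}. \tag{15}$$

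*1st case: adjacent cells.* Let $\bar r=\max(r,s)$. Take $\kappa=n=\lfloor\sigma^{-1/(\bar r+t+1/2)}\rfloor$ and $B(x)=Ax^r/r!$. Since $A\le bn^{r-\bar r}$, condition (14) holds. By (15),
$$\rho^{DP}\gtrsim\varepsilon n^{-\bar r-t},\qquad\rho^{IP}\gtrsim\varepsilon n^{-\bar r}.$$
Together with (12), this gives all the required bounds except the term $n_2^{-s}$ when $r-1/4<s<r$.

*2nd case: separated cells.* In that range, $w=s-r+1/2\in(1/4,1/2)$. Take
$$n=\lfloor n_2\rfloor,\qquad\kappa=\lfloor n^{2w}\rfloor,\qquad z_i=(i-1/2)/\kappa .$$
Then $A\le bn^{1-2w}$, so $A\kappa/n\le b$ and $An^{s-r-1/2}\sqrt\kappa\le b$.

Choose $\zeta\in C_c^\infty(-1,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[0,1]$. Let $B$ be the $r$-fold integral from zero of $A\sum_i\zeta(n(\cdot-z_i))$. These bumps have disjoint supports in $(0,1)$, since $n/\kappa\to\infty$.

The measure $B^{(r)}$ has total mass at most $3b$. For $M\le n$, an interval of length $O(1/M)$ has mass $O(b/\kappa+b/M)$. The bound (7), which uses only the sign of $B^{(r)}$, therefore gives on each level $M\le n$
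$$\sum_{k\in I_M}k^{2s}\langle B,\phi_k\rangle^2\lesssim b^2\big(M^{2w}/\kappa+M^{2s-2r}\big).$$
These terms and the initial block sum to $O(b^2)$. The higher levels contribute at most
$$n^{2s-2N}\|B\|_N^2\lesssim b^2+A^2\kappa n^{2s-2r-1}\lesssim b^2 .$$
This proves (14). Now (15) gives $\rho^{IP}\gtrsim\varepsilon\sigma n^{t+w}\asymp\varepsilon n_2^{-s}$. ∎

### 6.5 Proof of Theorem 3.2

If $s<(r-t)/2$, then (11) gives $e_{-t}\lesssim D_*^{-u}$, and Theorem 4.2(ii) applies.

If $s=(r-t)/2$ or $s\ge r$, Table 1 gives $q=sp/u$. The assertion follows from (3) and Theorem 3.1.

Suppose that $(r-t)/2<s<r$, so that $r\ge1$. Since $s/u<r/(r+t)$, we have $sp/u<r/(r+t+1/2)$. Moreover,
$$\frac{sp}u=\frac s{u+w'},\qquad\text{where }\ w'=\frac u{2(r+t)}=\frac12-\frac{r-s}{2(r+t)} .$$
Here $w'>1/4$ and $w'>1/2-(r-s)$, so $w'>w$. Thus $sp/u<q$. Theorem 4.2(iii) and Theorem 3.1 give the stated ratio. ∎

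### 6.6 Proof of Theorem 3.3

Write $P=P_D$. By (2),
$$\|(I-P)Tg\|\lesssim D^{-t-a}\|g\|_a,\qquad a\ge0. \tag{16}$$
In the present range, $\sigma^p=\sigma\sqrt{n_1}=n_1^{-r-t}$ and $\sqrt{D_*}\lesssim n_1$. Let $G$ be the supremum in Lemma 6.4(ii) for $\mathcal G=\mathcal C_r$. Then $EG\lesssim\sigma^2n_1L$.

**The direct radius.** Take $D=D_*$. As critical value, take $\sigma^2$ times the $(1-\alpha)$-quantile of $\chi^2_D$. Under the null, $S_D\le\sigma^2\|P\xi\|^2$, so the test has level $\alpha$.

For $f\in\mathcal E$, let $g^*$ minimize $\|PT(f-g)\|$ over $\mathcal C_r$, and put $z=PT(f-g^*)$. By convexity,
$$\|PT(f-g)\|^2\ge\|z\|^2+\|PT(g-g^*)\|^2,\qquad g\in\mathcal C_r.$$
It follows that
$$S_D\ge\sigma^2\|P\xi\|^2+\|z\|^2+2\sigma\langle\xi,z\rangle-G .$$
By the inequalities of Markov and Chebyshev, the power is at least $1-\beta$ when $\|z\|^2\ge C\sigma^2(\sqrt D+n_1L)$. By (16), $\|z\|\ge d^{DP}(f)-CD^{-u}$. This proves the first assertion.

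**The inverse radius.** Let $K$ be a large constant, chosen in the second case below. We must exhibit an undetected signal at distance of order at least $n_1^{-s(r+t)/u}=\sigma^{sp/u}$.

*1st case: $D\le Kn_1$.* Take a level $n\asymp n_1$ with $n\ge8D$, and put $\delta=R(2n)^{-s}n^{-1/2}$. Consider the polytope of signals with coefficients supported in $I_n^\circ$, bounded by $\delta$, and satisfying $PTf=0$. It is nonempty and contained in $\mathcal E$.

A vertex $f$ has at least $|I_n^\circ|-D\ge n/8$ coefficients of modulus $\delta$. By (9), $d^{IP}(f)\gtrsim n_1^{-s}\ge\sigma^{sp/u}$. The statistic has the same law at $f$ as at zero, so the power at $f$ is at most $\alpha$.

*2nd case: $D>Kn_1$.* We compare the values of $S_D$ at two signals, using the same noise $\xi$. All probability bounds are uniform in $D$.

At the signal zero,
$$S_D=\sigma^2\|P\xi\|^2-G_0,\qquad G_0=\max_{g\in\mathcal C_r}\big[2\sigma\langle\xi,PTg\rangle-\|PTg\|^2\big].$$
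Let $\hat g$ be a maximizer. The vector $PT\hat g$ is the projection of $\sigma P\xi$ onto a convex set containing zero. Hence $\|PT\hat g\|^2\le G_0\le G$.

Since $r+t>u$, we have $EG=o(n_1^{-2u})$. With (16), this gives $\|T\hat g\|\lesssim n_1^{-u}$ with probability tending to one. On this event, test $\mu_{\hat g}$ against a smooth cutoff that equals one on $[y,1-y]$ and is supported in $[y/2,1-y/2]$. We obtain
$$\mu_{\hat g}([y,1-y])\lesssim n_1^{-u}y^{-r-N}.$$
Take the geometric mean of this bound and (8), giving this bound a small fixed weight $\vartheta>0$. Then $\hat g$ belongs to the deterministic class of Lemma 6.4 with
$$H\asymp n_1^{-u\vartheta},\qquad\gamma=(1-\vartheta)\gamma_0+\vartheta(r+N)<r+t-1/2 .$$
This class contains zero, and its parameter $m$ satisfies $mL=o(n_1)$. Lemma 6.4(ii) gives, at the signal zero,
$$S_D=\sigma^2\|P\xi\|^2-o_P(\sigma^2n_1). \tag{17}$$

Now take the polynomial $B$ and the $n=\lfloor n_1\rfloor$ bumps $h_i$ from the case of adjacent cells in Section 6.4. We have $\|h_i\|\asymp\sigma n^t$, and Lemma 6.3 gives
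$$\|h_i\|_{-t}\ge\|h_i\|^2/\|h_i\|_t\gtrsim\sigma .$$
By (16) with $a=0$, we can choose $K$ so that $\|PTh_i\|\ge4c_1\sigma$, for a constant $0<c_1\le1/4$.

The variable $V=\sum_i|\langle\xi,PTh_i\rangle|$ has mean at least $3c_1\sigma n$. By (13), it is a $\sigma\sqrt n$-Lipschitz function of $P\xi$. The Gaussian Poincaré inequality bounds its variance by $\sigma^2n$. Thus $V\ge2c_1\sigma n$ with probability tending to one. Put
$$g=c_1\sum_i\operatorname{sign}(\langle\xi,PTh_i\rangle)\,h_i .$$
Then $B+g\in\mathcal C_r$ and $\|Tg\|^2\le c_1^2\sigma^2n$.

For a level $M$, define the deterministic perturbation
$$h=\frac R2(2M)^{-s}M^{-1/2}\sum_{k\in I_M^\circ}\phi_k .$$
Since $\|Th\|\lesssim M^{-u}$, we can choose $M$ so that $M^{-u}\asymp\sigma^p$ and $\|Th\|^2\le c_1^2\sigma^2n/4$. The signal $f=B+h$ belongs to $\mathcal E$. The polynomial $B$ has no coefficient on level $M$, so (9) gives
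$$d^{IP}(f)\gtrsim M^{-s}\asymp\sigma^{sp/u}.$$
At this signal, use $B+g$ as a competitor in the definition of $S_D$. With probability tending to one,
$$\begin{aligned}S_D&\le\sigma^2\|P\xi\|^2+2\sigma\langle\xi,PTh\rangle-2\sigma c_1V+2\|Th\|^2+2\|Tg\|^2\\&\le\sigma^2\|P\xi\|^2-c_1^2\sigma^2n,\end{aligned}$$
where we used $\sigma\langle\xi,PTh\rangle=O_P(\sigma^2\sqrt n)$.

By (17), the statistic at $f$ is smaller than the statistic at zero with probability tending to one. For every critical value of level $\alpha$, the power at $f$ is therefore at most $\alpha+o(1)<1-\beta$. ∎
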